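# Sharp Convergence Results for the Augmented Lagrangian Method with the Exponential Penalty Function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the safeguarded exponential Augmented Lagrangian method of Echebest, Sánchez and Schuverdt for continuously differentiable problems with inequality constraints. A feasible limit point is proved to be a Karush–Kuhn–Tucker (KKT) point under SAKKT-regularity, the constraint qualification associated with the strong approximate KKT (SAKKT) condition. This hypothesis is strictly weaker than the constant positive generator condition, cone continuity and PAKKT-regularity. For positive initial multipliers, we show that it is the weakest possible among conditions that depend only on the constraints near the limit point. In the same sense, quasinormality is the weakest condition for bounded multipliers. If the constraints are locally definable in an o-minimal structure and have locally Lipschitz gradients, every feasible limit point is an SAKKT point, with no constraint qualification. A polynomial example shows that the error bound condition, which suffices for the quadratic penalty, does not suffice for this method.

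**Keywords** Nonlinear programming · Augmented Lagrangian methods · Exponential penalty function · Global convergence · Constraint qualifications

**Mathematics Subject Classification** 65K05 · 90C30 · 90C46

## 1 Introduction

An Augmented Lagrangian method alternates between the approximate minimization of a penalized function and the revision of its multipliers and penalty parameter. The usual penalty is the quadratic one of Powell, Hestenes and Rockafellar (PHR); see [1] for its safeguarded form. The exponential penalty [2,3] is a classical alternative, whose subproblems are as smooth as the data.

Echebest, Sánchez and Schuverdt [4] introduced a safeguarded exponential method for nonconvex problems. Their main theorem has two parts. A feasible limit point is a KKT point under the constant positive generator (CPG) condition [5], and the corresponding multipliers are bounded under the Mangasarian–Fromovitz condition.

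Weaker hypotheses have since been obtained from sequential optimality conditions. The approximate KKT (AKKT) condition leads to the cone continuity property, which is weaker than CPG [6]. The positive approximate KKT (PAKKT) condition leads to PAKKT-regularity, which is weaker than both cone continuity and quasinormality [7]. Further regularity conditions correspond to the approximate gradient projection (AGP), complementary (CAKKT) and positive complementary (PCAKKT) conditions [8–10]. A general class of penalty functions is analysed in [11].

Sharp results are known for the PHR method. Its limit points are characterized in [12]. For constraints with locally Lipschitz gradients, the error bound condition is the weakest constraint qualification that keeps its multipliers bounded [13]; see also [14]. We know of no corresponding results for the method of [4]. The arguments for PHR do not transfer, because the exponential update is multiplicative: a constraint whose multiplier has become very small may be almost ignored when it is later violated.

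Here we determine the optimal local hypothesis for both parts of the theorem of [4], without changing the algorithm. For the KKT property it is SAKKT-regularity, introduced in [9] for the SAKKT condition of Haeser and Schuverdt [15]. For bounded multipliers it is quasinormality. The sufficiency proofs are short, and the one for quasinormality is a known argument [7].

The main work lies in the converse, since the multipliers and penalty parameters are dictated by the earlier iterates. Starting from any positive multipliers, we show how to drive them to prescribed values. The construction may alter the constraints in a small ball away from the limit point. It therefore proves optimality among *local* conditions, a class that includes all those named above.

We obtain more for definable constraints, such as polynomial or (locally) real analytic ones. If their gradients are locally Lipschitz, the feasible limit points are SAKKT points, and this is again optimal in the local sense. Moreover, outside a nowhere dense subset of the boundary of the feasible set, Guignard's condition is enough for the KKT property.

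Section 2 contains the algorithm and the global convergence theorem, and Sect. 3 its converse. Definable constraints are treated in Sect. 4. Section 5 gives three examples, including a convergent sequence whose limit satisfies the error bound condition and is not a KKT point. Open questions and conclusions are in Sects. 6 and 7.

## 2 The Exponential Method and Its Global Convergence

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. Also, $t_+:=\max\{t,0\}$ and $t_-:=\max\{-t,0\}$. The problem is

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$. Its feasible set is $\Omega$, and $\nabla g(x)$ is the matrix with columns $\nabla g_j(x)$. The exponential Augmented Lagrangian is

$$L(x,\mu,\rho):=f(x)+\sum_{j=1}^p\frac{\mu_j}{\rho}\left(e^{\rho g_j(x)}-1\right).$$

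**Algorithm 2.1** [4] The parameters are $\tau\in[0,1)$, $\gamma>1$, $\rho_1>0$, vectors $0\le\bar\mu^1\le\bar\mu^{\max}$ and $\sigma^0$ in $\mathbb R^p$, and nonnegative tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$, put $L_k:=L(\cdot,\bar\mu^k,\rho_k)$ and perform the following steps.

*Step 1.* Find $x^k$ with $\|\nabla L_k(x^k)\|_\infty\le\varepsilon_k$.

*Step 2.* For $j=1,\dots,p$, set

$$\mu_j^{k+1}=\bar\mu_j^ke^{\rho_kg_j(x^k)},\qquad \bar\mu_j^{k+1}=\min\{\mu_j^{k+1},\bar\mu_j^{\max}\},\qquad \sigma_j^k=\frac{\mu_j^{k+1}-\bar\mu_j^k}{\rho_k}.$$

*Step 3.* Set $\rho_{k+1}=\rho_k$ if $\|\sigma^k\|_\infty\le\tau\|\sigma^{k-1}\|_\infty$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

We regard all parameters except the tolerances as fixed, and put $M:=1+\|\bar\mu^{\max}\|_\infty$. A *run* is an infinite sequence $\{x^k\}$ generated by the algorithm for some tolerances $\varepsilon_k\to0$. Any sequence $\{x^k\}$ determines $\mu^{k+1},\bar\mu^k,\sigma^k,\rho_k$ through Steps 2 and 3. It is a run if and only if

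$$\nabla L_k(x^k)=\nabla f(x^k)+\nabla g(x^k)\mu^{k+1}\to0. \tag{2}$$

For $x\in\mathbb R^n$, consider the closed convex cone

$$\mathcal C(x):=\{\nabla g(x)\lambda:\ \lambda\in\mathbb R^p_+,\ \lambda_j=0\text{ whenever }g_j(x)<0\}.$$

A point $x^*\in\Omega$ is a KKT point when $-\nabla f(x^*)\in\mathcal C(x^*)$. Let $\mathcal E(x^*)$ be the set of limits of sequences $v^m\in\mathcal C(z^m)$ with $z^m\to x^*$. It contains $\mathcal C(x^*)$. Finally, we call $\nu\in\mathbb R^p_+$ *exterior at* $x$ if $\nu_j=0$ whenever $g_j(x)\le0$.

**Definition 2.1** Let $x^*\in\Omega$.

(a) [15] $x^*$ is an *SAKKT point* if $-\nabla f(x^*)\in\mathcal E(x^*)$.

(b) [9] *SAKKT-regularity* holds at $x^*$ if $\mathcal E(x^*)=\mathcal C(x^*)$.

(c) [16] *Quasinormality* holds at $x^*$ if no nonzero $\lambda\in\mathbb R^p_+$ with $\nabla g(x^*)\lambda=0$ is exterior at all points of a sequence converging to $x^*$.

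We first show that approximately complementary multipliers can be replaced by exterior ones at a nearby point. The proof is a penalization argument in the style of Ekeland's principle.

**Lemma 2.1** *Let $x\in\mathbb R^n$, $\lambda\in\mathbb R^p_+$, $r>0$ and $\beta>\sum_j\lambda_jg_j(x)_-$. There are a point $z$ and a vector $\nu$, exterior at $z$, such that*

$$\|z-x\|\le r,\qquad \|\nabla g(z)(\nu-\lambda)\|\le 2\beta/r.$$

*Proof* Choose $\delta>0$ with $\sum_j\lambda_j(g_j(x)_-+\delta)\le\beta$, and let $\theta(t):=\sqrt{t_+^2+\delta^2}-\delta$. This function is $C^1$ and nondecreasing, $\theta'(t)=0$ for $t\le0$, and $-\delta\le\theta(t)-t\le t_-$. Hence

$$\Phi(y):=\sum_j\lambda_j\big(\theta(g_j(y))-g_j(y)\big)$$

is bounded below, and $\Phi(x)-\inf\Phi\le\beta$. Let $z$ minimize $\Phi(y)+\beta\|y-x\|^2/r^2$. Comparison with $y=x$ gives $\|z-x\|\le r$. The vector with components $\nu_j:=\lambda_j\theta'(g_j(z))$ is exterior at $z$, and

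$$\nabla g(z)(\nu-\lambda)=\nabla\Phi(z)=-2\beta(z-x)/r^2.\qquad\square$$

**Corollary 2.1** *Let $x^*\in\Omega$. Then $v\in\mathcal E(x^*)$ if and only if $v=\lim\nabla g(z^m)\nu^m$ for some $z^m\to x^*$ and $\nu^m$ exterior at $z^m$.*

*Proof* Sufficiency is clear. Conversely, let $\lambda$ be as in the definition of $\mathcal C(x)$, and apply Lemma 2.1 with $\beta=r^2$. As $r\to0$, we get $z\to x$ and $\nabla g(z)\nu\to\nabla g(x)\lambda$. A diagonal argument completes the proof. $\square$

The next statement is a quantitative form of [4, Proposition 2.1].

**Proposition 2.1** *Along every run, $g_j(x^k)\le0$ implies*

$$\mu_j^{k+1}\le M\quad\text{and}\quad \mu_j^{k+1}|g_j(x^k)|\le|\sigma_j^k|\le M/\rho_k. \tag{3}$$

*Moreover, $\mu_j^{k+1}g_j(x^k)_-\to0$ for every $j$.*

*Proof* If $g_j(x^k)\le0$, then $0\le\mu_j^{k+1}\le\bar\mu_j^k\le M$ and

$$M\ge\rho_k|\sigma_j^k|=\mu_j^{k+1}\big(e^{\rho_k|g_j(x^k)|}-1\big)\ge\rho_k\mu_j^{k+1}|g_j(x^k)|.$$

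This proves (3). By Step 3, either $\rho_k\to\infty$ or $\sigma^k\to0$, which gives the last assertion. $\square$

**Theorem 2.1** *Let $\{x^k\}$ be a run, and suppose that $\lim_{k\in K}x^k=x^*\in\Omega$ for an infinite set $K\subset\mathbb N$. Then*

$$-\nabla f(x^*)\in\mathcal C(x^*)+\mathcal E(x^*). \tag{4}$$

*(a) If SAKKT-regularity holds at $x^*$, then $x^*$ is a KKT point.*

*(b) If quasinormality holds at $x^*$, then $\{\mu^{k+1}\}_{k\in K}$ is bounded.*

*Proof* Write $\mu^{k+1}=\lambda^k+\nu^k$, where $\nu^k$ retains the components with $g_j(x^k)>0$ and $\lambda^k$ retains the others. By Proposition 2.1, $\{\lambda^k\}_{k\in K}$ has a limit point $\lambda$, and $\lambda_j=0$ whenever $g_j(x^*)<0$. Thus $\nabla g(x^*)\lambda\in\mathcal C(x^*)$. Along the corresponding subsequence, (2) gives

$$\nabla g(x^k)\nu^k\to-\nabla f(x^*)-\nabla g(x^*)\lambda.$$

This limit belongs to $\mathcal E(x^*)$, which proves (4). Part (a) follows because $\mathcal C(x^*)$ is a convex cone.

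For (b) we argue as in [7]. Suppose that, on a subsequence of $K$, $\|\mu^{k+1}\|\to\infty$ and $\mu^{k+1}/\|\mu^{k+1}\|\to\hat\lambda$. Then $\hat\lambda\neq0$, and $\nabla g(x^*)\hat\lambda=0$ by (2). If $\hat\lambda_j>0$, then eventually $\mu_j^{k+1}>M$, so that $g_j(x^k)>0$. Hence quasinormality fails. $\square$

**Remark 2.1** By Corollary 2.1, an SAKKT point admits an approximating sequence in which only violated constraints have positive multipliers. Such a sequence satisfies the AKKT, AGP and PAKKT conditions. Applying this to $f=-\langle v,\cdot\rangle$ with $v\in\mathcal E(x^*)$, we see that cone continuity, AGP-regularity and PAKKT-regularity each imply SAKKT-regularity; the first two implications are in [9]. By [6,7], CPG and quasinormality imply it as well. Example 5.1 shows that all these implications are strict.

## 3 Necessity of the Constraint Qualifications

We now prove that neither hypothesis of Theorem 2.1 can be replaced by a weaker local one. Testing a constraint qualification against linear objectives is the approach of [6,9,12]. The additional task here is to realize a given sequence under the rules of Steps 2 and 3.

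A constraint with $\bar\mu^1_j=0$ is ignored by the algorithm forever. We exclude this case in the present section.

**Assumption 1** All components of $\bar\mu^1$ are positive.

**Definition 3.1** A compact set $Y\subset\Omega$ is a *corner set* for $g$ if $g(Y)$ contains a vector with all components negative and, for some $a>0$, all vectors $-t\mathbf e_j$ with $0\le t\le a$ and $1\le j\le p$.

For example, suppose that all constraints are active at some point and have linearly independent gradients there. Then $g$ is open at that point, so every neighbourhood of it contains a corner set.

**Lemma 3.1** *Let Assumption 1 hold, and let $Y$ be a corner set on which $\nabla f=0$. Suppose that $z^m\to x^*\in\Omega$, that $\nu^m$ is exterior at $z^m$, and that*

$$\nabla f(z^m)+\nabla g(z^m)\nu^m\to0.$$

*Then, after finitely many $z^m$ are discarded, there are a run and indices $k_1<k_2<\cdots$ such that $x^{k_m}=z^m$, $\mu^{k_m+1}-\nu^m\to0$, and all other iterates lie in $Y$.*

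*Proof* Discard finitely many terms and renumber, so that $\gamma^pg_j(z^m)<a$ for all $j$ and all $m\ge1$. Choose $y^0\in Y$ and $c>0$ with $g(y^0)\le-c\mathbf 1$. We construct a sequence and then verify (2).

Call $(\bar\mu^k,\rho_k)$ the *state* before iteration $k$. By Assumption 1, its components are always positive. At an iterate in $Y$ we have $\mu^{k+1}\le\bar\mu^k$, and therefore $\bar\mu^{k+1}=\mu^{k+1}$.

For an index $j$ and $t\in(0,a]$, the *move* $(j,t)$ consists of two iterations. The first uses a point of $Y$ where $g=0$. It gives $\sigma=0$ and leaves the state $(\bar\mu,\rho)$ unchanged. The second uses a point of $Y$ where $g=-t\mathbf e_j$. It gives $\sigma\ne0$, so the test of Step 3 fails. Thus the move multiplies $\bar\mu_j$ by $e^{-\rho t}$, multiplies $\rho$ by $\gamma$, and leaves the rest of the state unchanged.

The sequence consists of cycles $m=1,2,\dots$, each with four stages.

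(i) Iterate at $y^0$ until $\|\bar\mu\|_\infty\le1/m$. This takes finitely many iterations, since each one multiplies every $\bar\mu_j$ by at most $e^{-c\rho_1}$.

(ii) Perform $N\ge1$ moves $(1,\,a\rho_1/(N\rho))$, where $\rho$ is the current penalty parameter and $N$ is chosen below. Together they multiply $\bar\mu_1$ by $e^{-a\rho_1}$. In the resulting state $(w,R)$, the vector $w$ is therefore independent of $N$, with $0<w_j\le1/m$, while $R\to\infty$ as $N\to\infty$.

(iii) Define

$$\omega_j:=\begin{cases}(\nu_j^m+1/m)\,e^{-\gamma^pR\,g_j(z^m)}&\text{if }g_j(z^m)>0,\\ w_j/2&\text{otherwise,}\end{cases}\qquad t_j:=\frac{\ln(w_j/\omega_j)}{\gamma^{j-1}R}.$$

Let $N\to\infty$. In the first case $t_j\to\gamma^{p-j+1}g_j(z^m)\in(0,a)$. In the second case $t_j$ is positive and tends to zero. Fix $N$ such that every $t_j$ belongs to $(0,a]$, and perform the moves $(1,t_1),\dots,(p,t_p)$. The $j$th of them starts with penalty parameter $\gamma^{j-1}R$, so the final state is $(\omega,\gamma^pR)$.

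(iv) Perform one iteration at $z^m$, and call its index $k_m$. If $g_j(z^m)>0$, then $\mu_j^{k_m+1}=\nu_j^m+1/m$. Otherwise $\nu^m_j=0$ and $\mu_j^{k_m+1}\le1/m$. Hence $\|\mu^{k_m+1}-\nu^m\|_\infty\le1/m$.

The last estimate gives (2) along the indices $k_m$. At all other indices, $\|\nabla L_k(x^k)\|\le C\|\mu^{k+1}\|_\infty$, where $C:=\max_Y\sum_j\|\nabla g_j\|$. In stages (ii) and (iii) of cycle $m$, we have $\|\mu^{k+1}\|_\infty\le1/m$. In stage (i), we have $\rho_k\ge\gamma^{m-1}\rho_1$, and so $\|\mu^{k+1}\|_\infty\le M\exp(-c\gamma^{m-1}\rho_1)$. Thus (2) holds for the whole sequence. $\square$

A corner set can be inserted into any open ball $B$. Take disjoint closed balls $B_0,\dots,B_p\subset B$ with centres $c^0,\dots,c^p$ and a common radius $r$. Take $C^\infty$ functions $\chi_i$ with disjoint compact supports in $B$, such that $\chi_i=1$ near $B_i$. With $\chi:=\sum_i\chi_i$, define

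$$f^B:=(1-\chi)f,\qquad g^B:=(1-\chi)g-\chi_0\mathbf 1+\sum_{j=1}^p\chi_j\,\big(\|\cdot-c^j\|^2-r^2\big)\mathbf e_j. \tag{5}$$

These functions agree with $f$ and $g$ outside $B$, and they are of class $C^q$, $1\le q\le\infty$, whenever $f$ and $g$ are. The set $Y=\bigcup_iB_i$ is a corner set for $g^B$ with $a=3r^2/4$, and $\nabla f^B=0$ on $Y$.

**Theorem 3.1** *Let Assumption 1 hold, let $x^*\in\Omega$, and let $B$ be an open ball whose closure does not contain $x^*$. Consider the constraints $g^B\le0$.*

*(a) If SAKKT-regularity fails at $x^*$, there are a $C^\infty$ objective and a run for which $x^*$ is a limit point and is not a KKT point.*

*(b) If quasinormality fails at $x^*$, there is a run for the zero objective with $x^{k_m}\to x^*$ and $\|\mu^{k_m+1}\|\to\infty$ along a subsequence.*

*These runs are bounded, and all their limit points are feasible. If $g$ has a corner set not containing $x^*$, the same statements hold for the original constraints $g\le0$.*

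*Proof* In either setting there is a corner set $Y$ with $x^*\notin Y$, and the constraints coincide with $g$ near $x^*$.

For (a), choose $v\in\mathcal E(x^*)\setminus\mathcal C(x^*)$, and take $z^m,\nu^m$ from Corollary 2.1. Let $f$ be a $C^\infty$ function that equals $-\langle v,\cdot\rangle$ near $x^*$ and vanishes near $Y$. Then $x^*$ is not a KKT point, and Lemma 3.1 provides the run.

For (b), take $\lambda\ne0$ and $z^m\to x^*$ such that $\lambda$ is exterior at every $z^m$ and $\nabla g(x^*)\lambda=0$. Put

$$\nu^m:=\big(\|\nabla g(z^m)\lambda\|+1/m\big)^{-1/2}\lambda.$$

Then $\|\nu^m\|\to\infty$ and $\nabla g(z^m)\nu^m\to0$, so Lemma 3.1 applies with $f=0$.

In both cases the run is bounded and its limit points lie in $Y\cup\{x^*\}$. $\square$

Call a property of $(g,x^*)$ *local* if it is preserved when $g$ is replaced by a $C^1$ map that agrees with $g$ near $x^*$. Since $g^B$ is such a map, we obtain the following.

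**Corollary 3.1** *Let Assumption 1 hold. A local property of a feasible limit point guarantees the KKT conditions, for all problems and all runs, if and only if it implies SAKKT-regularity. It guarantees bounded multipliers along all subsequences converging to that point if and only if it implies quasinormality.*

The runs above use specially chosen tolerances. In dimension at least two, this is not essential.

**Proposition 3.1** *Let $n\ge2$. For the constraints $g^B\le0$, both parts of Theorem 3.1 hold with a $C^1$ objective for which every $x^k$ is a local minimizer of $L_k$. In particular, they hold with $\varepsilon_k=0$ for all $k$.*

*Proof* In both parts $\nu^m\ne0$ for large $m$, so $z^m\neq x^*$. We may therefore assume that the $z^m$ are distinct and lie outside the closure of $B$.

Choose distinct unit vectors $u^k$ converging to a unit vector $u$ different from all of them. The construction in Lemma 3.1 prescribes the iterates in $Y$ only through their constraint values, and $g^B$ is radial on each $B_i$. So we may take each such iterate in the form $x^k=c^i+su^k$ with $r/2\le s\le r$. Then all iterates are distinct, and none is a limit point of the run.

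Consequently, there are disjoint closed balls with centres $x^k$ and radii $d_k\in(0,1]$, not containing $x^*$, on which

$$\|\nabla L_k\|\le\eta_k:=\|\nabla L_k(x^k)\|+1/k.$$

Let $\psi$ be a smooth function, supported in the unit ball and equal to one near the origin. Put

$$\phi_k(x):=-\psi\big((x-x^k)/d_k\big)\,\big(L_k(x)-L_k(x^k)\big).$$

By the mean value theorem, $|\phi_k|+\|\nabla\phi_k\|\le C\eta_k$, with $C$ depending only on $\psi$. The supports are disjoint and $\eta_k\to0$. Hence $\phi:=\sum_k\phi_k$ converges uniformly together with its gradients, so $\phi\in C^1$ and $\nabla\phi(x^*)=0$.

Add $\phi$ to the objective. This affects neither Steps 2 and 3 nor the KKT conditions at $x^*$, and it makes the $k$th subproblem function constant near $x^k$. $\square$

## 4 Limit Points for Definable Constraints

The multipliers of Algorithm 2.1 are normally positive on strictly satisfied constraints, so they do not themselves verify the SAKKT condition. We show that, for a large class of constraints, the limit points satisfy it nonetheless. The objective is still only of class $C^1$.

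**Assumption 2** The restriction of $g$ to an open set $D\subset\mathbb R^n$ is definable in an o-minimal structure on the real field.

For semialgebraic constraints one can take $D=\mathbb R^n$, and for real analytic constraints any open ball. We use the following standard facts [17,18]. Sets described by first-order formulas in definable data are definable, and we set $\dim\emptyset=-\infty$.

- **(F1)** A definable function on $(0,t_0)$ is $C^1$, monotone and of constant sign near $0$. In particular, it has a limit in $[-\infty,\infty]$ at $0$.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable set can be partitioned into finitely many definable $C^1$ submanifolds, on each of which a given definable map is continuous.
- **(F4)** For nonempty definable $X\subset\mathbb R^n$, we have $\dim(\operatorname{cl}X\setminus X)<\dim X$ and $\dim\partial X<n$. A definable subset of $X$ of dimension $\dim X$ has nonempty interior in $X$.

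The following lemma is related to the Bochnak–Łojasiewicz inequality [19] and to the semismoothness of definable functions [20]. Its error term involves $\|v\|$ rather than $\|\nu\|$, which makes it usable for unbounded multipliers.

**Lemma 4.1** *Let Assumption 2 hold, and let $x^*\in\Omega\cap D$ and $\eta>0$. For all $x$ near $x^*$ and all $\nu$ exterior at $x$, the vector $v=\nabla g(x)\nu$ satisfies*

$$0\le\langle\nu,g(x)\rangle\le\langle v,x-x^*\rangle+\eta\|v\|\,\|x-x^*\|. \tag{6}$$

*Proof* The first inequality is clear, and the second holds at $x=x^*$, where $\nu=0$. Suppose that the second fails arbitrarily close to $x^*$. The set of distances $\|x-x^*\|$ at which it fails in $D$ is definable, so it contains an interval $(0,t_0)$. By (F2), there are definable violating pairs $(x(t),\nu(t))$ with $\|x(t)-x^*\|=t$. By (F1), we may assume that $x(\cdot)$ is $C^1$ and that $V:=\{j:g_j(x(t))>0\}$ does not depend on $t$.

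Each component of $\dot x(t)$ has a limit at $0$. By l'Hôpital's rule, it equals the limit of the same component of the unit vector $(x(t)-x^*)/t$. Therefore $t\dot x(t)=x(t)-x^*+o(t)$.

Fix $j\in V$ and let $h(t):=g_j(x(t))$. Then $h>0$, and $h(t)=O(t)$ because $g_j(x^*)\le0$. The limit of $th'(t)/h(t)$ exists in $[-\infty,\infty]$, and we claim that it is at least one. Otherwise, for some $\alpha<1$, the positive function $h(t)/t^\alpha$ would be decreasing near $0$. This is impossible, since it tends to zero as $t\downarrow0$.

Given $\delta>0$, we thus have $g_j(x(t))\le(1+\delta)\langle\nabla g_j(x(t)),t\dot x(t)\rangle$ for all $j\in V$ and small $t$. Multiply by $\nu_j(t)\ge0$ and add. For small $t$ this yields

$$\langle\nu,g(x)\rangle\le(1+\delta)\langle v,t\dot x\rangle\le\langle v,x-x^*\rangle+(2\delta+\delta^2)\,t\|v\|.$$

Choosing $\delta$ with $2\delta+\delta^2\le\eta$ gives a contradiction. $\square$

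**Theorem 4.1** *Let $x^*\in\Omega$.*

*(a) Suppose that Assumption 2 holds, that $x^*\in D$, and that $\nabla g$ is Lipschitz near $x^*$. If $x^*$ is a limit point of a run, then $x^*$ is an SAKKT point.*

*(b) Suppose that Assumption 1 holds and that $x^*$ is an SAKKT point. For every open ball $B$ whose closure does not contain $x^*$, the point $x^*$ is a limit point of a run for the data $(f^B,g^B)$ in (5).*

*Proof* Part (b) follows from Corollary 2.1 and Lemma 3.1.

For (a), let $\lim_{k\in K}x^k=x^*$; all limits below are taken over $K$. If $\{\rho_k\}$ is bounded, then $\{\mu^{k+1}\}_{k\in K}$ is bounded. By (2) and Proposition 2.1, $x^*$ is then a KKT point, hence an SAKKT point.

Suppose that $\rho_k\to\infty$, and let $\nu^k$ be as in the proof of Theorem 2.1. By (2) and (3), the vectors $\nabla g(x^k)\nu^k$ are bounded. Lemma 4.1 therefore gives $\langle\nu^k,g(x^k)\rangle\to0$. Separating the cases $\rho_kg_j(x^k)\le1$ and $\rho_kg_j(x^k)>1$, we find

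$$\frac{\mu_j^{k+1}}{\rho_k}\le\frac{eM}{\rho_k}+\nu_j^kg_j(x^k)\to0. \tag{7}$$

Put $\beta_k:=2pM/\rho_k$, $b_k:=1+\|\mu^{k+1}\|$ and $r_k:=\sqrt{\beta_k/b_k}$. Then $r_k\to0$, and $\beta_kb_k\to0$ by (7). In view of (3), Lemma 2.1 applies to $x^k$, $\mu^{k+1}$, $r_k$ and $\beta_k$. It provides $z^k\to x^*$ and vectors $\hat\nu^k$ exterior at $z^k$. If $\kappa$ is a local Lipschitz constant of $\nabla g$, then for large $k$

$$\|\nabla g(z^k)\hat\nu^k-\nabla g(x^k)\mu^{k+1}\|\le\frac{2\beta_k}{r_k}+\kappa r_kb_k=(2+\kappa)\sqrt{\beta_kb_k}\to0.$$

Together with (2), this shows that $-\nabla f(x^*)\in\mathcal E(x^*)$. $\square$

**Remark 4.1** At a point of $\Omega\cap D$, inequality (6) shows that the sequences of Corollary 2.1 satisfy $\nu_j^mg_j(z^m)\to0$. Thus, under Assumption 2, CAKKT-regularity and PCAKKT-regularity also imply the hypothesis of Theorem 2.1(a).

Let $T_\Omega(y)$ be the tangent cone to $\Omega$ at $y$, and $T_\Omega(y)^\circ$ its polar. Guignard's condition, $T_\Omega(y)^\circ=\mathcal C(y)$, is the weakest constraint qualification that makes local minimizers KKT points. We next prove that it suffices for Algorithm 2.1 outside a small set. The first part of the proof is in the spirit of Thom stratifications of definable functions [21].

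**Theorem 4.2** *Let Assumption 2 hold, and put $\Gamma:=\partial\Omega\cap D$. There is a definable set $\Sigma\subset\Gamma$, closed and nowhere dense in $\Gamma$, of dimension at most $n-2$, and depending only on $g$ and $D$, such that*

$$\mathcal E(y)\subset T_\Omega(y)^\circ\quad\text{for all }y\in(\Omega\cap D)\setminus\Sigma. \tag{8}$$

*Consequently, if $x^*\in(\Omega\cap D)\setminus\Sigma$ is a limit point of a run, then $-\nabla f(x^*)\in T_\Omega(x^*)^\circ$. If Guignard's condition also holds at $x^*$, then $x^*$ is a KKT point.*

*Proof* The consequences follow from (4) and (8), because $\mathcal C(x^*)\subset\mathcal E(x^*)$ and a polar is a convex cone.

Let $X$ be the definable set of points of $\Omega\cap D$ at which the inclusion in (8) fails. By Corollary 2.1, $\mathcal E(y)=\{0\}$ at interior points of $\Omega$, so $X\subset\Gamma$. Let $\Sigma$ be the closure of $X$ in $\Gamma$. It suffices to show that every open ball $B\subset D$ meeting $\Gamma$ can be shrunk to one that still meets $\Gamma$ and misses $X$. The dimension bound then follows from (F4).

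By (F3) and (F4), we first shrink $B$ so that $S:=\Gamma\cap B$ is a $C^1$ manifold of dimension $d\le n-1$. We claim that

$$X_1:=\{y\in S:\mathcal E(y)\not\subset(T_yS)^\perp\}$$

has dimension less than $d$. Otherwise, (F2)–(F4) give a continuous selection $v(y)\in\mathcal E(y)\setminus(T_yS)^\perp$ on a nonempty relatively open subset of $S$. Choose $y_0$ in this subset and a unit vector $u\in T_{y_0}S$ with $\langle v(y_0),u\rangle<0$. For each $\eta>0$, Lemma 4.1 at $y_0$ and Corollary 2.1 give

$$\langle v(y),y-y_0\rangle\ge-\eta\|v(y)\|\,\|y-y_0\|$$

for $y\in S$ near $y_0$. Let $y\to y_0$ in the direction $u$, and then let $\eta\to0$. We get $\langle v(y_0),u\rangle\ge0$, a contradiction.

We can therefore shrink $B$ to avoid $X_1$. The inclusion in (8) now holds at every $y\in S$ near which $\Omega$ coincides with $S$.

If $d\le n-2$, every $y\in S$ has an open neighbourhood $U\subset B$ such that $U\setminus S$ is connected. This set misses $\partial\Omega$ and contains infeasible points, so it is entirely infeasible. This settles the case $d\le n-2$.

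Suppose that $d=n-1$. Let $Z$ be the union of the boundaries of the sets $\{x\in D:h(x)>0\}$, where $h$ ranges over the functions $g_j$ and $\pm\partial g_j/\partial x_i$. By (F4), $S\cap\operatorname{cl}(Z\setminus S)$ has dimension less than $n-1$. We may thus shrink $B$ so that $Z\cap B\subset S$.

Near $y\in S$, the hypersurface $S$ has two connected sides. On each side, each of the functions $h$ is positive either everywhere or nowhere. In particular, each side is entirely feasible or entirely infeasible, and at least one is infeasible. If both are infeasible, we are done.

Otherwise $T_\Omega(y)$ is a half-space, with outer normal $w$. Choose $u\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ with $\langle w,u\rangle>0$. If $g_j$ is positive on the infeasible side, then $g_j(y+tu)>0\ge g_j(y)$ for small $t>0$. Hence $\langle\nabla g_j,u\rangle$ is positive somewhere, and therefore everywhere, on that side. By Corollary 2.1, $\langle v,u\rangle\ge0$ for all $v\in\mathcal E(y)$. Since $\mathcal E(y)\subset\mathbb Rw$, we conclude that $\mathcal E(y)\subset\mathbb R_+w=T_\Omega(y)^\circ$. $\square$

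## 5 Illustrative Examples

The first example separates the hypothesis of Theorem 2.1(a) from the earlier ones. Related separating examples appear in [9].

**Example 5.1** In $\mathbb R^2$, consider

$$\min x_2\quad\text{s.t.}\quad x_1\le0,\quad -x_1-x_2^2\le0,\quad x_1^4\le0.$$

Here $\Omega=\{x_1=0\}$ and $\mathcal C(0)=\mathbb R\mathbf e_1$. Let $v=\nabla g(x)\nu$ with $\nu$ exterior at $x$. If $x_1\ge0$, then $v_2=0$. If $x_1<0$, only the last two constraints can be violated, and $|v_2|\le2|x_2||v_1|$. By Corollary 2.1, SAKKT-regularity holds at the origin. Since the origin is not a KKT point, no run accumulates there.

Now take $x=(t^2,t)$ and $\mu=(1/(2t),1/(2t),1/t^2)$ with $t\downarrow0$. Then

$$\nabla f(x)+\nabla g(x)\mu=(4t^4,0),\qquad (\mu_jg_j(x))_{j=1}^3=(t/2,-t,t^6).$$

The only multiplier of maximal order is $\mu_3$, and its constraint is violated. The origin therefore satisfies the AKKT, AGP, CAKKT, PAKKT and PCAKKT conditions. All five associated regularity conditions fail, and so do CPG and quasinormality. The error bound condition, $\operatorname{dist}(x,\Omega)\le C\|g(x)_+\|$ near the origin, fails along $(-t^2,t)$.

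If the second constraint is replaced by $-x_1e^{x_2}\le0$, the same argument gives $|v_2|\le|x_1||v_1|$, and SAKKT-regularity holds on all of $\Omega$. The choices $x=(t,s)$ and $\mu=(1/t,e^{-s}/t,1/t^2)$ show that every $(0,s)$ is a PAKKT point, although none is a KKT point. Thus CPG, cone continuity, quasinormality and PAKKT-regularity fail at *every* feasible point.

The second example shows that the error bound theorem of [13] does not extend to Algorithm 2.1, even for polynomial data and a convergent run.

**Example 5.2** In $\mathbb R^3$, consider

$$\min\,-x_3\quad\text{s.t.}\quad x_1\le0,\quad x_2\le0,\quad x_1(x_3+x_1^3)^2\le0,\quad x_2(x_3+x_2^3)^2\le0.$$

The feasible set is $\{x_1\le0,\ x_2\le0\}$, and $\operatorname{dist}(x,\Omega)\le\|g(x)_+\|$ for all $x$. The origin is not a KKT point. By [13], it cannot be a limit point of the safeguarded PHR method.

Take $\bar\mu^1=\bar\mu^{\max}=\mathbf 1$ and arbitrary $\tau,\gamma,\rho_1,\sigma^0$. Put $w(s):=s^3+s^6$, and let $s_k$ be the unique positive solution of

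$$2s^2w(s)\exp\big(\rho_ks^2w(s)^2\big)=1. \tag{9}$$

The sequence $\{s_k\}$ is nonincreasing. Define

$$x^k:=(s_k^2,-s_k,s_k^3)\ \text{ for odd }k,\qquad x^k:=(-s_k,s_k^2,s_k^3)\ \text{ for even }k.$$

Both $g_3$ and $g_4$ are nonnegative at all iterates, so $\bar\mu_3^k=\bar\mu_4^k=1$. For odd $k$, we have $\nabla g_4(x^k)=0$ and $\mu_3^{k+1}=1/(2s_k^2w(s_k))>1$. A direct computation gives

$$\nabla L_k(x^k)=\Big(\mu_1^{k+1}+\tfrac12(s_k+7s_k^4),\ \mu_2^{k+1},\ 0\Big).$$

The formulas for even $k$ are symmetric.

If $\rho_k$ were eventually constant, then $s_k$ would be too. The norms $\|\sigma^k\|_\infty$ would stay away from zero, contrary to Step 3. Hence $\rho_k\to\infty$, and (9) gives $s_k\to0$ and $\rho_ks_k\to\infty$. For odd $k\ge3$, we have $\mu_2^{k+1}\le e^{-\rho_ks_k}\to0$ and

$$\mu_1^{k+1}\le\exp(-\rho_{k-1}s_{k-1}+\rho_ks_k^2)\le\exp\big(-\rho_{k-1}s_{k-1}(1-\gamma s_{k-1})\big)\to0.$$

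By symmetry, (2) holds for the whole sequence. Thus $\{x^k\}$ is a run, and it converges to the origin. In particular, the exceptional set in Theorem 4.2 cannot be omitted.

The last example shows that the change of constraints in Theorem 3.1 cannot always be avoided.

**Example 5.3** Let $g(x)=(x_1,-x_1,x_1^2,x_1^2x_2^2)$ on $\mathbb R^2$. Then $\mathcal C(0)=\mathbb R\mathbf e_1$ and $\nabla g_4(t,t)=2t^3(1,1)$, so SAKKT-regularity fails at the origin.

Take any objective and any run with $\bar\mu_3^1>0$, and consider a subsequence converging to the origin. Since $g_3\ge0$ everywhere, $\bar\mu_3^k\ge\bar\mu_3^1$. Since $g_4\le g_3$ near the origin, eventually $\mu_4^{k+1}\le(M/\bar\mu_3^1)\mu_3^{k+1}$ on the subsequence.

The first component of $\nabla g(x^k)\mu^{k+1}$ is bounded by (2). When $x_1^k\ne0$, only one of its terms has sign opposite to $x_1^k$, and that term is bounded by (3). Hence $\mu_3^{k+1}|x_1^k|$ is bounded. The second component, $2\mu_4^{k+1}(x_1^k)^2x_2^k$, therefore tends to zero, and the origin is a KKT point.

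## 6 Perspectives

The runs of Theorem 3.1 have more than one limit point. Example 5.2 shows that the KKT property can also fail for convergent runs, but we have not determined the weakest constraint qualification for that smaller class. The same question is open for particular inner solvers, such as descent methods started at the previous iterate. Finally, feasibility of the limit point is a hypothesis here, as it is in [4]. A description of the infeasible limit points would complete the analysis.

## 7 Conclusions

In the global convergence theorem of [4], CPG can be replaced by SAKKT-regularity, and the Mangasarian–Fromovitz condition by quasinormality. For positive initial multipliers, neither can be replaced by a weaker local condition. For definable constraints with locally Lipschitz gradients, feasible limit points satisfy the SAKKT condition without any constraint qualification. The error bound condition does not guarantee the KKT property, so this exponential method and the PHR method have different global convergence theories.
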